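# The Best and the Worst Symmetries for the Shuffled Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffled Gaussian mechanism of Yang, Ji and Xiang applies a random symmetry of a model to a noisy query of bounded norm. They use permutations, and estimate by an approximation that the noise variance needed for differential privacy (DP) falls like $1/\log d$ in dimension $d$. We ask whether permutations are the right symmetries, and show that they are the worst irreducible choice. In every dimension and at every integer order, a permuted centered spike has the largest Rényi divergence from pure noise among all finite irreducible groups and all queries of its norm. We also find the best finite choice. For queries of norm at most one, permutations need variance $(1+o(1))/(2\ln d)$, whereas the real Clifford group needs only $(1+o(1))\ln 2/\ln^2 d$. No finite group does better asymptotically.

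## I. Introduction

Differentially private training protects each record by clipping gradients and adding Gaussian noise [2]. Every coordinate receives noise, so the damage grows with the model. Randomness that costs no accuracy is therefore valuable.

Yang, Ji and Xiang [1] found such randomness in the symmetries of a network. Hidden units and attention coordinates can be permuted without changing the computed function, and a random permutation turns a Gaussian output into a Gaussian mixture. Using a lognormal approximation, they argue that the required variance is about $1/\log d$ and that the worst query is a centered spike.

Their mechanism makes sense for any group of orthogonal matrices. For example, an attention head is unchanged when $W^Q$ and $W^K$ are both multiplied by the same orthogonal matrix. This raises a question: *which group should one shuffle by?* We consider finite groups. These include the groups in [1] and every orthogonal group that preserves a quantization lattice.

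One obstruction is immediate. A vector fixed by the group, such as the all-ones vector under permutations, gains nothing from shuffling. Since DP is a worst-case notion, fixed directions must be removed or given their own noise. We therefore compare irreducible groups. Permutations of $d+1$ coordinates act irreducibly on the $d$-dimensional space of centered vectors.

A toy example shows that the choice matters. Take a point of norm 2 in the plane and add unit noise. Spreading it over a regular triangle gives order-two Rényi divergence $2.91$ from pure noise, and spreading it over a regular octagon gives $2.43$. Long orbits help, but the adversary chooses the orbit. The permutation group has $(d+1)!$ elements and still has an orbit of only $d+1$ points. A long orbit can also be tightly clustered, so the difficulty is to control all orbits at once.

Our contributions are the following. First, we find the exact worst group and worst query, measured in Rényi divergence from pure noise (Theorem 1). Second, we prove that for every finite irreducible group the largest private signal-to-noise ratio lies between $\sqrt{2\ln d}$ and $\ln d/\sqrt{\ln 2}$, up to additive constants (Theorem 2). Permutations attain the lower end. The Clifford group, with only $2^{O(\log^2 d)}$ elements, attains the upper end. Finally, we derive a Rényi accountant that uses no approximation.

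## II. Related Work

**Shuffling in DP.** The mixture obtained by placing one spike in a random coordinate is well studied. Its Rényi divergences were computed by Liew and Takahashi [4] and used for random allocation by Feldman and Shenfeld [5]. Ertan and van Dijk [6] derive from it a noise barrier of $1/\sqrt{2\ln d}$. Schuchardt and Kalinin [7] treat general means and show that evaluating the moment sum is #P-complete. Han and Niles-Weed [8] compare permutation mixtures with product measures. None of these works optimizes over the group.

**Detection in Gaussian noise.** The threshold $\sqrt{2\ln d}$ for a single spike is classical, as is the order $d^{1/4}$ for a vector under the infinite group $O(d)$ [9]. So are the scan statistic and the truncated second moment behind Lemmas 3 and 4.

**Extremal simplices.** Ball [10] and Barthe [11] proved extremal properties of the simplex by adding one dimension and applying Brascamp–Lieb inequalities. We borrow this device. It does not reach moments above the second, so we combine it with the operator method of Mingo and Speicher [12].

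**Finite linear groups.** Low moments of Clifford orbits are known from design theory [13], [14]. We need far smaller tail probabilities than these moments give. We obtain them from randomized Hadamard flattening [15] and a list-decoding argument in the style of Gopalan, Klivans and Zuckerman [16]. Green [17] proved a different universal limitation of finite groups: their orbits have width $O(1/\sqrt{\log d})$. Our converse uses the standard reduction to primitive groups, as in [17], [18], and the classification of finite simple groups.

## III. Preliminaries

### A. Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on neighboring datasets satisfy $P(A)\le e^\varepsilon Q(A)+\delta$ for every event $A$. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_Q(dP/dQ)^\alpha .$$
Post-processing increases neither $D_\alpha$ nor the total variation distance $\mathrm{TV}$. Rényi bounds add under adaptive composition [3].

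### B. Gaussian Inequalities

Let $Z$ be a standard Gaussian vector and put $\bar\Phi(s)=\Pr(Z_1>s)$. By Gaussian isoperimetry, a 1-Lipschitz function of $Z$ exceeds its median by $s>0$ or more with probability at most $\bar\Phi(s)$. The same bound holds below the median.

**Lemma 1** (Geometric Brascamp–Lieb inequality [10]). *If unit vectors $u_i$ and weights $w_i>0$ satisfy $\sum_i w_iu_iu_i^\top\preceq I$, then for measurable $F_i\ge0$,*
$$\mathbb E\prod_i F_i(\langle u_i,Z\rangle)^{w_i}\le\prod_i\big(\mathbb EF_i(Z_1)\big)^{w_i}.$$

The usual statement assumes that the sum equals $I$. To reduce to it, add the eigenvectors of the difference, with $F_i=1$.

### C. The Clifford Group

Let $d=2^n$ and index coordinates by $\mathbb F_2^n$. The real Pauli group is generated by translations of the index and by sign changes $(-1)^{\ell(x)}$ with $\ell$ affine. It is irreducible. Its normalizer in $O(d)$ is the *real Clifford group* $\mathcal C_n$, of order $2^{2n^2+O(n)}$.

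This group contains the normalized Walsh–Hadamard matrix $H$. It also contains $D_q=\mathrm{diag}((-1)^{q(x)})$ for every polynomial $q$ of degree at most two over $\mathbb F_2$. For $n\ge4$, the automorphism group of the Barnes–Wall lattice is a subgroup of index two containing the Pauli group. These facts are in [13].

## IV. Methodology

**Motivation.** Two components of a shuffled Gaussian interact through the inner product of their means. A symmetry is therefore good when a query rarely overlaps its own random image. We show that the overlaps of a simplex are as large as irreducibility permits, and that those of every Clifford orbit are rarely large.

### A. The Shuffling Mechanism for a General Group

**Definition 1.** Let a finite group $G$ act orthogonally on a Euclidean space $V$. The *$G$-shuffled Gaussian* is $\mathcal M(y)=gy+\sigma Z$, with $g$ uniform on $G$.

No other distribution on $G$ is more private, since applying a further uniform element is post-processing.

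Put $\theta=y/\sigma$ and let $P_\theta$ be the law of $g\theta+Z$. Its density relative to $P_0$ is
$$L_\theta(z)=\mathbb E_g\, e^{\langle z,g\theta\rangle-\|\theta\|^2/2}.$$
For $0\le a\le1$, the random map $z\mapsto az+\sqrt{1-a^2}Z'$ fixes $P_0$ and sends $P_\theta$ to $P_{a\theta}$. When comparing $P_\theta$ with $P_0$ over $\|\theta\|\le R$, we may thus assume $\theta=Ru$ with $\|u\|=1$.

Call the action *$d$-spread* if it has no nonzero fixed vector and every nonzero invariant subspace has dimension at least $d$. In that case
$$\mathbb E\,gu=0,\qquad \mathbb E\,(gu)(gu)^\top\preceq I/d. \tag{1}$$
Indeed, the mean is a fixed vector, and the second matrix is positive semidefinite with trace one and invariant eigenspaces.

An irreducible $G\le O(d)$ with $d\ge2$, acting on $d\times k$ matrices from the left, is $d$-spread for every $k$. So is the permutation of $d+1$ neurons, acting on weight matrices with zero column sums. Independent shuffles of several such blocks are $d$-spread for the smallest of their values of $d$.

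### B. Permutations Are the Worst Symmetry

For $R>0$, put $m=d+1$ and $\beta=R^2m/d$, and define
$$Y=\frac1m\sum_{j=1}^m e^{\sqrt\beta Z_j-\beta/2},\qquad M_p=e^{-p(p-1)R^2/(2d)}\,\mathbb EY^p .$$

**Theorem 1** (Exact worst case). *For every $d$-spread action and every $\|\theta\|\le R$,*
$$D_\alpha(P_\theta\|P_0)\le\frac{\ln M_\alpha}{\alpha-1}\qquad\text{for }\alpha\in(1,2)\cup\{2,3,\dots\},$$
$$D_\alpha(P_0\|P_\theta)\le\frac{\ln M_{1-\alpha}}{\alpha-1}\qquad\text{for all }\alpha>1 .$$
*Both are equalities when $G$ permutes $m$ coordinates and $\theta=R\,(d,-1,\dots,-1)/\sqrt{dm}$.*

This is the vector singled out by the approximate analysis in [1, Lemma 2]. The bound does not depend on the number of weights attached to each neuron.

*Proof.* Let $\theta=Ru$ with $\|u\|=1$. Add one coordinate, fixed by $G$, and consider the random unit vector
$$U=\big(\sqrt{d/m}\;gu,\ 1/\sqrt m\big).$$
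By (1), $\mathbb EUU^\top\preceq I/m$. With an independent standard Gaussian $Z_0$, set
$$\tilde L=\mathbb E_U\,e^{\sqrt\beta\langle U,(Z,Z_0)\rangle-\beta/2}=L_\theta(Z)\,e^{RZ_0/\sqrt d-R^2/(2d)} .$$
The two factors on the right are independent, so for every real $p$,
$$\mathbb EL_\theta^p=e^{-p(p-1)R^2/(2d)}\,\mathbb E\tilde L^p .$$
For the centered spike, distinct points $gu$ have inner product $-1/d$. Then $U$ is uniform on $m$ orthonormal vectors and $\tilde L$ has the law of $Y$. This proves the equality claim. It remains to show $\mathbb E\tilde L^p\le\mathbb EY^p$ for $p<0$, for $1<p<2$, and for integers $p\ge2$.

Apply Lemma 1 to the values of $U$, indexed by $G$, with weights $m/|G|$ and the function $F(z)=\exp(-\frac\lambda m e^{\sqrt\beta z-\beta/2})$. This gives
$$\mathbb Ee^{-\lambda\tilde L}\le\mathbb Ee^{-\lambda Y}\qquad(\lambda>0).$$
For $p<0$, the function $x^p$ is a positive multiple of $\int_0^\infty e^{-\lambda x}\lambda^{-p-1}d\lambda$. For $1<p<2$, it is a positive multiple of $\int_0^\infty(e^{-\lambda x}-1+\lambda x)\lambda^{-p-1}d\lambda$. Since $\mathbb E\tilde L=\mathbb EY=1$, both cases follow.

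For an integer $p\ge2$, take independent copies $U_1,\dots,U_p$. Gaussian integration gives
$$\mathbb E\tilde L^p=\mathbb E\exp\Big(\beta\sum_{a<b}\langle U_a,U_b\rangle\Big).$$
Expand the exponential. The result is an absolutely convergent sum of the quantities
$$\tau(\Gamma)=\mathbb E\prod_{ab\in\Gamma}\langle U_a,U_b\rangle$$
over loopless multigraphs $\Gamma$ on $\{1,\dots,p\}$. The coefficients are positive and do not depend on the law of $U$. The following lemma is proved in Appendix A.

**Lemma 2.** *If $\Gamma$ has $v$ vertices and $\kappa$ connected components, then $|\tau(\Gamma)|\le m^{\kappa-v}$.*

When $U$ is uniform on $m$ orthonormal vectors, the product is the indicator that $U_a$ is constant on each component, so $\tau(\Gamma)=m^{\kappa-v}$. The spike therefore maximizes every term of the sum. ∎

### C. The Clifford Group Is the Best Finite Symmetry

Fix $\varepsilon\ge0$, $0<\delta<1$ and $c,c'>0$. As in [1, Theorem 6], consider queries of norm at most $c'$ and sensitivity at most $c$. Let $G\le O(d)$ act on $\mathbb R^{d\times k}$, with the Frobenius norm. Let $\sigma(G)$ be the infimum of the noise levels at which the $G$-shuffled Gaussian is $(\varepsilon,\delta)$-DP for all such queries.

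**Theorem 2** (Range of finite symmetries). *For all $d\ge2$, $k\ge1$ and every finite irreducible $G\le O(d)$,*
$$\sqrt{2\ln d}-O(1)\ \le\ \frac{c'}{\sigma(G)}\ \le\ \frac{\ln d}{\sqrt{\ln2}}+O(1).$$
*The left side is attained, up to $O(1)$, by permutations of centered vectors and by every irreducible group of signed permutations. For $d=2^n$, the right side is attained, up to $O(1)$, by $\mathcal C_n$ and by its Barnes–Wall subgroup. The constants depend only on $\varepsilon$, $\delta$ and $c'/c$.*

Other dimensions can be padded to a power of two, which changes $\ln d$ by $O(1)$. The proof uses one criterion for an attack and one for privacy.

**Lemma 3.** *If $G$ permutes a family of $N\ge1$ subspaces of $\mathbb R^d$, each of dimension one or two, then $c'/\sigma(G)\le\sqrt{2\ln N}+O(1)$.*

*Proof.* Suppose the noise level $\sigma$ is private, and put $R=c'/\sigma$. We use only the first column. Let $u$ be a unit vector in one of the subspaces, and let $T(z)$ be the largest norm of a projection of $z$ onto a member of the family. Then $T$ is invariant and 1-Lipschitz. Its law under $P_{ru}$ is that of $T(ru+Z)$. Call its median $\mu(r)$.

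Since $\Pr(T(Z)>s)\le Ne^{-s^2/2}$, we have $\mu(0)\le\sqrt{2\ln(2N)}$. Since $T(z)\ge\langle u,z\rangle$, we have $\mu(R)\ge R$. Divide $[0,R]$ into $J=\lceil c'/c\rceil$ equal intervals. One of them, $[r,r']$, satisfies
$$\mu(r')-\mu(r)\ge 2s,\qquad s:=\frac{R-\sqrt{2\ln(2N)}}{2J}.$$
The vectors $\sigma ru$ and $\sigma r'u$ are admissible neighboring query values. If $s>0$, the event $T>\mu(r)+s$ has probability at most $\bar\Phi(s)$ under $P_{ru}$ and at least $1-\bar\Phi(s)$ under $P_{r'u}$. DP forces $1-\delta\le(1+e^\varepsilon)\bar\Phi(s)$, so $s\le O(1)$. ∎

**Lemma 4.** *Let $\|u\|=1$, $X=\langle u,gu\rangle$, $R,t>0$ and $K=e^{R^2/2+tR}$. Then*
$$\mathrm{TV}(P_{Ru},P_0)^2\le e^{-t^2/2}+\mathbb E\min(e^{R^2X},K)-1 .$$

*Proof.* Put $\ell_g=e^{R\langle Z,gu\rangle-R^2/2}$ and $\bar L=\mathbb E_g[\ell_g\mathbf 1\{\ell_g\le K\}]\le L_{Ru}$. Then $\mathbb E\bar L=1-\bar\Phi(t)$. The expected product of the truncated terms for $g$ and $g'$ is at most $K$, and also at most $\mathbb E\ell_g\ell_{g'}=e^{R^2\langle gu,g'u\rangle}$. Hence $\mathbb E\bar L^2\le\mathbb E\min(e^{R^2X},K)$. Finally,
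$$\mathrm{TV}^2=\big(\mathbb E(1-L_{Ru})_+\big)^2\le\mathbb E(1-\bar L)^2=\mathbb E\bar L^2-1+2\bar\Phi(t),$$
and $2\bar\Phi(t)\le e^{-t^2/2}$. ∎

The key estimate for the Clifford group is uniform over all vectors. It is proved in Appendix B.

**Lemma 5.** *For all unit vectors $u,v\in\mathbb R^{2^n}$, all $0<a\le1$, and $g$ uniform on $\mathcal C_n$,*
$$\Pr\big(|\langle v,gu\rangle|\ge a\big)\le2^{-n^2/2}(4/a)^{12n}.$$

The converse needs an auxiliary fact from group theory. We claim no novelty for it, and include a proof in Appendix C.

**Lemma 6.** *There is an absolute constant $C$ such that every finite subgroup of $PGL_d(\mathbb C)$ has an orbit of at most $2^{x^2/2+Cx}$ lines, where $x=\log_2d$.*

*Proof of Theorem 2.* **Upper bounds.** Take an orbit of complex lines $\mathbb Cv$ from Lemma 6. The real spans of $\operatorname{Re}v$ and $\operatorname{Im}v$ form a family as in Lemma 3, with
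$$\sqrt{2\ln N}\le\sqrt{(x^2+2Cx)\ln2}\le(x+C)\sqrt{\ln2}.$$
This is the right inequality. For permutations, apply Lemma 3 to the lines through the centered spikes. For signed permutations, apply it to the coordinate axes.

**Lower bound for every group.** Choose $t>0$ with $5e^{-t^2/2}=\delta^2/4$. It suffices to show $\mathrm{TV}(P_{Ru},P_0)\le\delta/2$ for all unit $u$. The triangle inequality then gives $(0,\delta)$-DP at $\sigma=c'/R$.

Take $R=\sqrt{2\ln d}-t$, which we may assume is positive. Then $K=de^{-t^2/2}$. The function $(e^y-1-y)/y^2$ is increasing, so for every real $y$,
$$\min(e^y,K)\le1+y+y^2K/\ln^2K .$$
By (1), $\mathbb EX=0$ and $\mathbb EX^2\le1/d$. Since $\ln K\ge R^2/2$, Lemma 4 gives
$$\mathrm{TV}^2\le e^{-t^2/2}+4K/d=\delta^2/4 .$$

**Lower bound for the Clifford group.** Write the columns of $u$ as $\sqrt{p_j}\,v_j$, with unit vectors $v_j$ and $\sum_jp_j=1$. Then
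$$X\le a/2+\sum_jp_j\mathbf 1\{\langle v_j,gv_j\rangle\ge a/2\}.$$
Passing to a subgroup of index two at most doubles a probability. For both groups, Markov's inequality and Lemma 5 therefore give
$$\Pr(X>a)\le\frac4a\,2^{-n^2/2}(8/a)^{12n}\le2^{-n^2/2}(8/a)^{13n}. \tag{2}$$
Take $R=n\sqrt{\ln2}-t-55$, with $n$ large enough that $R\ge2$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E\min(e^{R^2X},K)-1\le\frac{R^4}{d}+e^{R^2/4}\Pr(X>R^{-2})+K\Pr(X>1/4).$$
The first term tends to zero as $n\to\infty$. By (2), the second is at most $2^{-n^2/4}(8n^2)^{13n}$. Since $K\le e^{(R+t)^2/2}$, the third is at most
$$\exp\big(65n\ln2-55n\sqrt{\ln2}+55^2/2\big).$$
These also tend to zero, because $65\sqrt{\ln2}<55$. Lemma 4 now gives $\mathrm{TV}\le\delta/2$ for all $n\ge n_0(\delta)$, uniformly in $u$ and $k$. Smaller $n$ are absorbed into the $O(1)$ term. ∎

## V. Privacy Accountant

Rényi accounting is set aside in [1] because moments of mixtures are hard to evaluate. Theorem 1 replaces all these mixtures by a single average of independent lognormals.

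**Corollary 1.** *For a $d$-spread action, $\|\theta\|,\|\theta'\|\le R=c'/\sigma$, and an integer $\alpha\ge2$,*
$$D_\alpha(P_\theta\|P_{\theta'})\le\frac{\ln M_{2\alpha}+\ln M_{2-2\alpha}}{2(\alpha-1)} .$$

*Proof.* By Cauchy–Schwarz, $\mathbb EL_\theta^\alpha L_{\theta'}^{1-\alpha}\le(\mathbb EL_\theta^{2\alpha})^{1/2}(\mathbb EL_{\theta'}^{2-2\alpha})^{1/2}$. Apply Theorem 1 to each factor. ∎

Both moments are directly computable. For integers $p\ge1$, $\mathbb EY^p$ is the coefficient of $z^p$ in
$$\frac{p!}{m^p}\Big(\sum_{j=0}^pe^{\beta j(j-1)/2}\frac{z^j}{j!}\Big)^m .$$
Negative moments are integrals of the $m$-th power of a lognormal Laplace transform, as in the proof of Theorem 1. If the component fixed by $G$ is released separately with noise level $\sigma_0$, it adds at most $\alpha c^2/(2\sigma_0^2)$. The total adds over adaptive steps.

The bound $c'$ must cover the whole vector being shuffled. Algorithm 1 of [1] shuffles the updated weights, so clipping only the batch gradient does not meet this hypothesis. Our results do not certify the privacy levels of the experiments in [1].

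## VI. Conclusion

We determined the range of noise levels that finite irreducible symmetries allow. The $1/\log d$ variance law of permutations is the worst possible, and the $1/\log^2d$ law of the Clifford group is the best.

Theorem 1 is exact in every dimension, but it compares a query with zero. We have not shown that the spike is extremal at non-integer orders above two, or for the whole $(\varepsilon,\delta)$ curve. The additive constants in Theorem 2 are large, so the proved advantage of the Clifford group is asymptotic.

## Appendix

### A. Proof of Lemma 2

The quantity $\tau$ is multiplicative over components. It is also multiplicative over two subgraphs that share a single vertex $a$. Given $U_a$, the two products are independent. Their conditional means do not depend on $U_a$, because $G$ is transitive on the values of $U$ and preserves inner products. The claimed bound is multiplicative in the same way. We may therefore assume that $\Gamma$ is connected, has $v\ge2$ vertices, and has no cut vertex.

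For $j\ge0$, define an operator on square-integrable functions of $U$ by $A_j\phi=\mathbb E[\phi(U)U^{\otimes j}]$. We have $\|A_0\|=1$ and $A_1A_1^*=\mathbb EUU^\top\preceq I/m$. For $j\ge1$, let $b_i(U)$ be the coordinates of the unit tensor $U^{\otimes(j-1)}$. Then
$$\|A_j\phi\|^2=\sum_i\|A_1(\phi b_i)\|^2\le\frac1m\sum_i\mathbb E\phi^2b_i^2=\frac1m\mathbb E\phi^2 .$$
Thus $\|A_j\|\le m^{-1/2}$ for every $j\ge1$.

By the $st$-numbering theorem [19], the vertices can be ordered so that each one, except the first and the last, has both an earlier and a later neighbor. Direct all edges forward. Let $i_a$ and $o_a$ be the in-degree and out-degree of vertex $a$. Exactly two of these $2v$ numbers are zero.

Now average over $U_1,\dots,U_v$ in order. Before step $a$ we hold a tensor with one factor for each edge from $\{1,\dots,a-1\}$ to the remaining vertices. Step $a$ applies
$$\mathbb E\big[U^{\otimes o_a}(U^{\otimes i_a})^\top\big]=A_{o_a}A_{i_a}^*$$
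to the factors entering $a$, and the identity to the others. The process starts at the scalar 1 and ends at $\tau(\Gamma)$. Multiplying operator norms gives $|\tau(\Gamma)|\le(m^{-1/2})^{2v-2}=m^{1-v}$. ∎

### B. Proof of Lemma 5

Let $q$ be uniform among the $2^{1+n(n+1)/2}$ polynomial functions of degree at most two on $\mathbb F_2^n$.

**Step 1: few quadratic phases correlate with a given function.** Suppose $\mathbb E_xF(x)^2\le1$ and $0<b\le1$. Let $\mathcal L$ be the set of $q$ with $|\mathbb E_xF(x)(-1)^{q(x)}|\ge b$. Choose a maximal subset $q_1,\dots,q_J$ whose phases have pairwise correlation at most $b^2/2$ in absolute value. Cauchy–Schwarz, applied to $F$ and a suitably signed sum of these phases, gives $(Jb)^2\le J+J^2b^2/2$. Hence $J\le2/b^2$.

By maximality, each member of $\mathcal L$ has the form $q_i+p$ with $|\mathbb E_x(-1)^{p(x)}|>b^2/2$. Dickson's theorem [20, Ch. 15] gives
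$$p=\ell_1\ell_2+\dots+\ell_{2r-1}\ell_{2r}+\ell_0,$$
where $\ell_1,\dots,\ell_{2r}$ are independent linear forms and $\ell_0$ is affine. For such $p$ we have $|\mathbb E_x(-1)^{p(x)}|\le2^{-r}$. So $2^r<2/b^2$, and there are at most $2^{n+1}(2/b^2)^{2n}$ choices of $p$, where smaller $r$ are counted by allowing zero forms. Therefore
$$\Pr(q\in\mathcal L)\le2^{-n^2/2+n/2}(2/b^2)^{2n+1}. \tag{3}$$

**Step 2: flatten one of the two vectors.** Among two or four distinct points of $\mathbb F_2^n$, some point is singled out by the values of at most two coordinates. The product of the signs $(-1)^{q(x)}$ over these points therefore has mean zero. So the signs have the same fourth moments as independent signs, and each coordinate of $HD_qv$ has fourth moment at most $3/d^2$. Hence there is $g_0\in\mathcal C_n$ such that $\psi=g_0v$ satisfies $\sum_x\psi_x^4\le3/d$.

Obtain $\psi'$ from $\psi$ by zeroing the entries with $\psi_x^2>12/(a^2d)$. Then $\|\psi-\psi'\|^2\le a^2/4$.

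**Step 3: combine.** With $q$ independent of $g$, the element $g_0^{-1}D_qg$ is uniform on $\mathcal C_n$. So $\langle v,gu\rangle$ has the law of $\langle\psi,D_q\phi\rangle$, where $\phi=gu$. Fix $\phi$ and put
$$F(x)=\frac{ad}{\sqrt{12}}\,\psi'_x\phi_x .$$
Then $\mathbb E_xF(x)^2\le1$. If $|\langle\psi,D_q\phi\rangle|\ge a$, then $|\langle\psi',D_q\phi\rangle|\ge a/2$, and so $|\mathbb E_xF(x)(-1)^{q(x)}|\ge a^2/7$. By (3), this has probability at most
$$2^{-n^2/2+n/2}(98/a^4)^{3n}\le2^{-n^2/2}(4/a)^{12n}.\qquad∎$$

### C. Proof of Lemma 6

Put $f(x)=x^2/2+Cx$ with $C\ge1$. This function is increasing and superadditive on $[0,\infty)$, and $f(x)\ge x$. We use induction on $d$, the case $d=1$ being trivial. All implied constants below are absolute and independent of $C$.

Lift the group to a finite $G\le SL_d(\mathbb C)$ with scalar subgroup $G_0$, acting on $V=\mathbb C^d$. If $V$ is reducible, apply induction to a proper invariant subspace. Otherwise let $E/G_0$ be a minimal normal subgroup of $G/G_0$.

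**$E$ is reducible.** Clifford's theorem leaves two possibilities.

- $G$ transitively permutes $r\ge2$ isotypic components of $E$. Induction for the stabilizer of one gives an orbit of size at most $r2^{f(x-\log_2r)}\le2^{f(x)}$.
- $V=V_1\otimes V_2$ with both dimensions at least two, and $G$ acts projectively on each factor. Tensor the two lines given by induction and use superadditivity.

From now on $E$ is irreducible, so its center is $G_0$.

**$E/G_0$ is elementary abelian.** The commutator makes $E/G_0$ a symplectic space $\mathbb F_p^{2n}$, with $d=p^n$. The preimage of each Lagrangian subspace is abelian and has exactly $d$ eigenlines. The group $G$ permutes all these lines. Their number is at most $p^n\prod_{i=1}^n(p^i+1)\le2^{x^2/2+O(x)}$.

**$E/G_0=S^r$ with $S$ nonabelian simple and $r\ge2$.** Then $V$ is a tensor product of $r$ factors of equal dimension, and $r\le x$. A subgroup of index at most $r!$ acts projectively on each factor. By induction there is an orbit whose size has binary logarithm at most
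$$\log_2r!+rf(x/r)\le\frac{r(r-1)}2+\frac{x^2}{2r}+Cx\le f(x).$$

**$E/G_0=S$ is nonabelian simple.** Now $G/G_0\le\mathrm{Aut}(S)$. We may discard finitely many $S$, including the sporadic groups, by enlarging $C$. The degree bounds quoted below give $|\mathrm{Out}(S)|\le d^{O(1)}$. It is therefore enough to find an $S$-orbit of size at most $2^{x^2/2+O(x)}$.

*Lie type over $\mathbb F_q$, in characteristic $p$.* The preimage of a Sylow $p$-subgroup is nilpotent. It therefore acts monomially and has an orbit of at most $d$ lines. So $S$ has an orbit of size at most $d|S|_{p'}$.

By [21], $q\le d^{O(1)}$, which settles groups of bounded rank. For a classical group with natural module of dimension $\ell$, the order formulas give $|S|_{p'}\le q^{\ell^2/2+O(\ell)}$. By [21] and [22], $d\ge q^{\ell-O(1)}$ unless $S=PSp_{2n}(q)$, $q$ is odd, and $V$ is a Weil module. Outside this exception,
$$\log_2\big(d|S|_{p'}\big)\le\frac{x^2}{2\log_2q}+O(x).$$
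A Weil module consists of the even or the odd functions on $\mathbb F_q^n$, so $d=(q^n\pm1)/2$. The stabilizer of a Lagrangian acts monomially on it. This gives an orbit of size at most $d\prod_{i=1}^n(q^i+1)\le2^{x^2/2+O(x)}$.

*Alternating groups $A_\ell$.* If $V$ is a spin module, Schur's bound gives $d\ge2^{\lfloor\ell/2\rfloor-1}$. Otherwise $V$ is a constituent of the Specht module of a partition $\lambda$ whose first row is at least as long as its first column. Put $j=\ell-\lambda_1$. If $j>\ell/3$, then $2d\ge\gamma^\ell$ for an absolute $\gamma>1$ [23, §2]. In both cases $\ell=O(x)$, so $\log_2|S|=O(x\log(2x))\le x^2/2+O(x)$.

If $j\le\ell/3$, then $V$ is the whole Specht module, and the symmetric group on $\ell-j$ letters fixes a nonzero vector. The orbit of that vector has size at most $\ell^j$. Counting standard tableaux whose first row begins with $1,\dots,j$ gives
$$d\ge\binom{\ell-j}{j}\ge\Big(\frac{2\ell}{3j}\Big)^j .$$
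Hence $j\le x$, and $j\log_2\ell\le x+j\log_2(3j/2)\le x^2/2+O(x)$.

Taking $C$ larger than all the implied constants completes the induction. ∎
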